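\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ul}{\underline}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Esp}{E_{\rm sp}}
\newcommand{\Er}{E_{\rm r}}
\newcommand{\Ecr}{E_{\rm cr}}
\newcommand{\ECs}{E_{\rm Cs}}
\newcommand{\Eti}{E_{\rm ti}}
\newcommand{\Ea}{E_{\rm a}}

\begin{document}
\title{Source-Channel Reliability of Multiple-Access Channels: A Decentralized Converse, the Failure of Csisz\'ar's Formula, and the Need for Infinitely Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the best error exponent of joint source-channel coding over a two-user discrete memoryless multiple-access channel (MAC), for memoryless sources with a positive joint distribution. A sphere-packing bound is derived in which each encoder adapts its input distribution to its own source type only. Below a critical exponent, the exact reliability function is obtained for correlated sources over any two orthogonal channels. The result allows a further additive link whose noise is selected by the users, provided that the selection is supermodular or the sources are independent. Two facts of the point-to-point theory are then shown to fail. First, for independent sources the reliability function is at least one third of Csisz\'ar's sum of source and channel reliability functions, and this constant cannot be improved. For correlated sources, exchanging the source types can raise the reliability by an unbounded factor. Second, there are a MAC and independent sources for which no finite number $L$ of message classes attains the reliability function, the loss being $L^{-2+o(1)}$.
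\end{abstract}

\section{Introduction}
For point-to-point communication, Csisz\'ar \cite{cs80} showed that the best source-channel exponent is the minimum over the rate of the sum of the source and channel reliability functions, whenever the minimizing rate lies above the critical rate. His codes use one input distribution for each source type. Tauste Campo \emph{et al.} \cite{tauste} proved that two classes of messages suffice.

For the multiple-access channel (MAC), Farkas and K\'oi \cite{farkas} derived a type-dependent achievable exponent for independent sources. They recovered Csisz\'ar's form, with the Liu--Hughes channel exponent \cite{lh}, after allowing the encoders to exchange their source types. Rezazadeh, Font-Segura, Martinez and Guill\'en i F\`abregas showed that two classes per user improve on one, for independent \cite{itw} and for correlated \cite{source} sources, and later studied more classes \cite{entropy}. These results concern particular code ensembles. They do not say what the best exponent is, whether Csisz\'ar's formula holds without the exchange, or how many classes are needed.

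This paper addresses these questions for positive source distributions. Theorem~\ref{th:sp} is a converse for every MAC which takes into account that neither encoder knows the type seen by the other. Theorem~\ref{th:exact} gives the exact reliability function below a critical exponent for a family of MACs that includes all orthogonal ones. Theorem~\ref{th:third} shows that Csisz\'ar's formula can fail by a factor approaching three, and by no more, for independent sources. Theorem~\ref{th:classes} gives a channel on which every finite number of classes is suboptimal. The reliability function of a general MAC is not determined here.

The closest earlier converse known to us is that of Chang \cite{chang}, who gave min--max--min bounds for one encoder with side information at the decoder. Noiseless links were treated by Csisz\'ar \cite{cs82}, and two-user systems in which one encoder sees both sources by Zhong, Alajaji and Campbell \cite{zac09}. We use Haroutunian's change of measure \cite{har}, the blowing-up argument of Shalaby and Papamarcou \cite{sp}, and a version of the decoder of \cite{cs80,chang}.

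\subsection{System Model, Definitions and Notations}
All alphabets are finite and logarithms are to base two. The sources are memoryless with joint distribution $P$ on $\mathcal U_1\times\mathcal U_2$ and marginals $P_1,P_2$. \emph{Throughout, $P$ is positive and $|\mathcal U_\nu|\ge2$.} Encoder $\nu=1,2$ maps its message $\bs u_\nu\in\mathcal U_\nu^n$ to a codeword in $\mathcal X_\nu^n$. The receiver observes $n$ uses of a memoryless MAC $W(y|x_1,x_2)$ and must recover both messages. If $\epsilon_n$ is the least error probability of such a code, we put
\[
E=\liminf_{n\to\infty}-\tfrac1n\log\epsilon_n,\qquad \bar E=\limsup_{n\to\infty}-\tfrac1n\log\epsilon_n .
\]
We call $E$ the reliability function. The type-informed exponent $\Eti$ is defined like $E$, except that each encoder is also told the type of the other message \cite{farkas}.

As in \cite{source}, underlined symbols denote pairs, and $\tau\in\{\{1\},\{2\},\{1,2\}\}$ is an error type with complement $\tau^c$. For a source distribution $\hat P$, an input distribution $\pi$ on $\mathcal X_1\times\mathcal X_2$ and a channel $V$, we write
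\[
H_\tau(\hat P)=H(U_\tau|U_{\tau^c}),\qquad I_\tau(\pi,V)=I(X_\tau;Y|X_{\tau^c}).
\]
The set of distributions on $\mathcal A$ is $\mathcal P(\mathcal A)$, the set of couplings of $Q_1$ and $Q_2$ is $\Pi(Q_1,Q_2)$, and $h$ is the binary entropy function. Standard facts on types \cite{ck} are used freely.

\section{Joint Source-Channel Reliability}
\subsection{Sphere-Packing Bound}
With $\inf\emptyset=\infty$, define
\[
\Esp(\hat P,\pi)=\min_\tau\ \inf\{D(V\|W|\pi): I_\tau(\pi,V)<H_\tau(\hat P)\}.
\]

\begin{theorem}\label{th:sp}
For every MAC and positive $P$ there are maps $g_\nu:\mathcal P(\mathcal U_\nu)\to\mathcal P(\mathcal X_\nu)$, $\nu=1,2$, with the following property. For every $\hat P$, with marginals $Q_1$ and $Q_2$, some $\pi\in\Pi(g_1(Q_1),g_2(Q_2))$ satisfies
\begin{equation}\label{eq:sp}
\bar E\le D(\hat P\|P)+\Esp(\hat P,\pi).
\end{equation}
\end{theorem}
\begin{IEEEproof}
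See Appendix~\ref{ap:sp}.
\end{IEEEproof}

Thus $\bar E$ is at most $\sup_{g_1,g_2}\inf_{\hat P}\sup_\pi$ of the right side of \eqref{eq:sp}. The input distribution cannot be optimized afresh for each $\hat P$: two source distributions with a common marginal must be served by inputs with a common marginal.

\subsection{Exact Error Exponent}
Let the input of user $\nu$ be $x_\nu=(b_\nu,s_\nu,a_\nu)$, where $a_\nu$ belongs to a finite abelian group $G$, and let
\begin{equation}\label{eq:family}
W(y_1,y_2,y_0|x_1,x_2)=W_1(y_1|b_1)\,W_2(y_2|b_2)\,N(y_0-a_1-a_2|s_1,s_2).
\end{equation}
Each user has an arbitrary private channel $W_\nu$. The users also share an additive link, whose noise distribution is selected by their \emph{modes} $s_1,s_2$. A trivial group $G$ gives the general orthogonal MAC. The Gallager function of the additive link is
\[
\Ea(\rho,\ul s)=\rho\log|G|-(1+\rho)\log\sum_z N(z|\ul s)^{\frac1{1+\rho}}.
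\]
We call the link \emph{supermodular} if the modes of each user can be linearly ordered so that
\[
\Ea(\rho,s_1,s_2)+\Ea(\rho,s_1',s_2')\ge \Ea(\rho,s_1,s_2')+\Ea(\rho,s_1',s_2)
\]
whenever $s_1\le s_1'$, $s_2\le s_2'$ and $\rho\ge0$. This holds if $G$ is trivial or if only one user affects the noise. It also holds if there are two modes and the noise is uniform when the users disagree.

Let $\omega=(\beta_1,\beta_2,\mu)$ consist of distributions of $b_1$, of $b_2$ and of $\ul s$. Define the channel and source functions
\begin{align}
E_{0,\tau}(\rho,\omega)&=\sum_{\nu\in\tau}\min_{V_\nu}\big[D(V_\nu\|W_\nu|\beta_\nu)+\rho I(\beta_\nu,V_\nu)\big]+\sum_{\ul s}\mu(\ul s)\Ea(\rho,\ul s),\\
E_{s,\tau}(\rho,\ul Q)&=\max_{\hat P\in\Pi(Q_1,Q_2)}\big[\rho H_\tau(\hat P)-D(\hat P\|P)\big],
\end{align}
and put
\[
\phi_\tau(\rho,\ul Q,\omega)=E_{0,\tau}(\rho,\omega)-E_{s,\tau}(\rho,\ul Q),\qquad
F(\ul Q,\omega)=\min_\tau\max_{\rho\in[0,1]}\phi_\tau(\rho,\ul Q,\omega).
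\]
The function $E_{0,\tau}$ is concave in $\rho\ge0$, and $E_{s,\tau}$ is convex. Since $\Pi(Q_1,Q_2)$ varies continuously with $\ul Q$, the function $\phi_\tau$ is jointly continuous in $(\rho,\ul Q,\omega)$ and in positive $P$.

An \emph{assignment} gives to each $Q_\nu\in\mathcal P(\mathcal U_\nu)$ a distribution $\beta_\nu$ and a \emph{schedule} $\sigma_\nu$, which is a measurable map from $[0,1]$ to the modes of user $\nu$. It determines $\omega(\ul Q)$, where $\mu$ is the law of $(\sigma_1(t),\sigma_2(t))$ for uniform $t$. Define
\begin{align}
\Er&=\sup_{\text{assignments}}\ \inf_{\ul Q}\ F(\ul Q,\omega(\ul Q)),\label{eq:Er}\\
\Ecr&=\inf\Big\{\phi_\tau(1,\ul Q,\omega):\ \phi_\tau(1,\ul Q,\omega)=\max_{\rho\in[0,1]}\phi_\tau(\rho,\ul Q,\omega)\Big\},\label{eq:Ecr}
\end{align}
where the last infimum is over all $\tau,\ul Q,\omega$. The condition $\Er<\Ecr$ plays the role of operating above the critical rate.

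\begin{theorem}\label{th:exact}
For the channel \eqref{eq:family} and positive $P$, we have $E\ge\Er$. Suppose that (i) the additive link is supermodular, or (ii) the sources are independent. If $\Er<\Ecr$, then
\[
E=\bar E=\Er .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:exact}.
\end{IEEEproof}

The next result shows that the condition holds near the boundary of the set of sources with positive exponent.

\begin{proposition}\label{pr:cr}
Suppose that $P$ is not a product distribution, or that $W$ is positive. Then $\Ecr>0$. If moreover $\Er=0$ at $P$, then $\Er<\Ecr$ for all source distributions in a neighbourhood of $P$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{ap:cr}.
\end{IEEEproof}

To see the effect of the order of optimization in \eqref{eq:Er}, remove the private channels and let $U_2$ be uniform and independent of $U_1$. Take two noise distributions, let $E_0(\rho)$ be the larger of their Gallager functions, and let $E_s(\rho)$ be Gallager's source function of $P$. If user 1 selects the noise, \eqref{eq:Er} is Csisz\'ar's exponent $\max_{\rho\in[0,1]}[\bar E_0(\rho)-E_s(\rho)]$, where $\bar E_0$ is the concave hull of $E_0$ on $[0,1]$ \cite{zac06}. If user 2 selects it, \eqref{eq:Er} is only $\max_{\rho\in[0,1]}[E_0(\rho)-E_s(\rho)]$.

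\subsection{Csisz\'ar's Formula}
Let $e_\nu(R)=\min\{D(Q\|P_\nu):H(Q)\ge R\}$ be the source reliability function, infinite for $R>\log|\mathcal U_\nu|$. Let $E_{\rm c}(R_1,R_2)$ be the true reliability function of the MAC, that is, the limit inferior of the exponent of the least average error probability with $\lceil2^{nR_\nu}\rceil$ messages for user $\nu$. For independent sources, Csisz\'ar's formula would give
\[
\ECs=\inf_{0\le R_\nu\le\log|\mathcal U_\nu|}\big[e_1(R_1)+e_2(R_2)+E_{\rm c}(R_1,R_2)\big].
\]

We shall also use the following \emph{collision channel}. Each user is either idle or active, and an active user sends a symbol of $\mathbb Z_M$. If exactly one user is active, the output is that user's symbol. Otherwise it is uniform on $\mathbb Z_M$. Put $C=\log M$, and let $\alpha_\nu$ be the probability under $\pi$ that user $\nu$ is active. Then
\begin{equation}\label{eq:coll}
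I_{\{\nu\}}(\pi,W)\le h(\alpha_\nu)+\alpha_\nu C,\qquad I_{\{1,2\}}(\pi,W)\le C\,\pi[\text{exactly one user is active}].
\end{equation}
The first bound follows by conditioning on the activity of user $\nu$, and the second from $H(Y)\le C$.

\begin{theorem}\label{th:third}
\begin{enumerate}
\item[(a)] For every MAC and all positive independent sources, $E\ge\ECs/3$.
\item[(b)] For every $\varepsilon>0$ there are a MAC and positive independent sources such that $0<\bar E<\infty$ and $\bar E\le(\frac13+\varepsilon)\min\{\ECs,\Eti\}$.
\item[(c)] For every $A>0$ there are a collision channel and positive correlated sources such that $\bar E\le2$ and $\Eti\ge A$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:third}.
\end{IEEEproof}

Part (a) follows from separate source and channel coding, as in \cite{zac06,farkas}. Part (b) shows that no joint code improves this guarantee in general. Parts (b) and (c) also show that the $O(\log n)$ bits exchanged in \cite{farkas} can change the optimal exponent itself.

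\subsection{Number of Classes}
We say that a sequence of codes has \emph{$L$ classes} if, for each user and each $n$, there are $L$ input distributions such that at least half of the messages of every source type have codewords whose type is within $o(1)$ of one of them. Let $E_L$ be the supremum of the exponents achieved by such sequences.

This covers the ensembles of \cite{tauste,itw,source}, with any partition of the messages into $L$ classes and any input distributions. Indeed, the type of a random codeword deviates from its mean by more than $n^{-1/3}$ with probability smaller than every power of $n$. By Markov's inequality and a union bound over source types, a random code therefore has $L$ classes with probability tending to one. Hence some code with $L$ classes has at most twice the average error probability of the ensemble. The same applies to constant-composition ensembles and to coded time-sharing.

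\begin{theorem}\label{th:classes}
Consider the collision channel and independent sources with $P_1=P_2$ positive and $H(P_1)<C/2<\log|\mathcal U_1|$. Then $E=\bar E=2e_1(C/2)$. There are constants $c_1,c_2>0$, depending only on $P_1$ and $M$, such that for all $L\ge4$
\[
\frac{c_1}{(L\log L)^2}\le E-E_L\le\frac{c_2}{L^2}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:classes}.
\end{IEEEproof}

\section{Numerical Example}
Take the collision channel with $M=2$, which has ternary inputs and a binary output, and two independent Bernoulli$(0.01)$ sources. Theorem~\ref{th:classes} gives $E\approx0.488$. In the scheme of Appendix~\ref{ap:classes}, a user whose message is in class $i$ is active for a fraction $r_i$ of the time, and the two users fill the block from opposite ends. Table~\ref{tab} lists the resulting exponents \eqref{eq:stair}. They are lower bounds on $E_L$, and we do not claim that they are optimal for each $L$.

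\begin{table}[!h]
\centering
\caption{Exponents achieved with $L$ classes per user.}\label{tab}
\begin{tabular}{ccc}
\toprule
$L$ & Thresholds $r_i$ & Exponent\\
\midrule
1 & $0.5$ & $0.244$\\
2 & $0.43,\ 0.57$ & $0.337$\\
3 & $0.4,\ 0.5,\ 0.6$ & $0.383$\\
\midrule
\multicolumn{2}{c}{Reliability function} & $0.488$\\
\bottomrule
\end{tabular}
\end{table}

\appendices
\section{Proof of Theorem~\ref{th:sp}}\label{ap:sp}
Take optimal codes along a sequence of lengths on which $-\frac1n\log\epsilon_n\to\bar E$. For $Q\in\mathcal P(\mathcal U_\nu)$, let $q_{\nu,n}(Q)$ be a most likely codeword type when the message is drawn from $Q^n$. Let $\mathcal A_{\nu,n}(Q)$ be the set of messages of positive $Q^n$-probability whose codewords have this type. Then
\[
Q^n(\mathcal A_{\nu,n}(Q))\ge(n+1)^{-|\mathcal X_\nu|}.
\]
Define $g_\nu(Q)$ as the limit of $q_{\nu,n}(Q)$ along a fixed free ultrafilter on the chosen lengths. For each pair $(Q_1,Q_2)$ there is then a subsequence on which $q_{\nu,n}(Q_\nu)\to g_\nu(Q_\nu)$ for both users.

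First let $\hat P\in\Pi(Q_1,Q_2)$ be positive on the product of the supports of $Q_1$ and $Q_2$, with least positive entry $c$. Write $\mathcal A_\nu=\mathcal A_{\nu,n}(Q_\nu)$. The blowing-up lemma \cite[Ch.~5]{ck} states that sets of $Q^n$-probability $2^{-o(n)}$ have Hamming neighbourhoods of some radius $l_n=o(n)$ whose probability tends to one. The product of the two neighbourhoods therefore has $\hat P^n$-probability tending to one.

Each pair in this product differs in at most $2l_n$ positions from a pair in $\mathcal A_1\times\mathcal A_2$, whose probability is at least $c^{2l_n}$ times its own. Each pair in $\mathcal A_1\times\mathcal A_2$ has $2^{o(n)}$ such neighbours. Hence
\[
\hat P^n(\mathcal A_1\times\mathcal A_2)\ge2^{-o(n)}.
\]
There are polynomially many types, so some $\mathcal S_n\subseteq\mathcal A_1\times\mathcal A_2$ with $\hat P^n(\mathcal S_n)\ge2^{-o(n)}$ has a single joint message type $\hat P_n$ and a single joint codeword type $\pi_n$. This forces $D(\hat P_n\|\hat P)\to0$ and $|\mathcal S_n|\ge2^{nH(\hat P)-o(n)}$. Along a further subsequence, $\pi_n\to\pi\in\Pi(g_1(Q_1),g_2(Q_2))$. Lemma~\ref{le:local} in Appendix~\ref{ap:lemmas} gives \eqref{eq:sp}.

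For general $\hat P$, apply this to $(1-\eta)\hat P+\eta\,Q_1\times Q_2$, which has the same marginals, and obtain couplings $\pi_\eta$. Let $\pi$ be their limit along a sequence $\eta\to0$. Suppose that $I_\tau(\pi,V)<H_\tau(\hat P)$ and $D(V\|W|\pi)<\infty$. We may set $V=W$ outside the support of $\pi$. The strict inequality persists for small $\eta$, and $D(V\|W|\pi_\eta)\to D(V\|W|\pi)$. This proves \eqref{eq:sp} for $\hat P$.

\section{Proof of Theorem~\ref{th:exact}}\label{ap:exact}
For a test channel $V=(V_1,V_2,N')$ of the form \eqref{eq:family}, put
\begin{align*}
\Delta(V,\omega)&=D(V_1\|W_1|\beta_1)+D(V_2\|W_2|\beta_2)+D(N'\|N|\mu),\\
J_\tau(V,\omega)&=\sum_{\nu\in\tau}I(\beta_\nu,V_\nu)+\log|G|-H(N'|\mu).
\end{align*}
Both functions are convex in $V$. Minimizing over each component separately gives
\begin{equation}\label{eq:var}
E_{0,\tau}(\rho,\omega)=\min_V\,[\Delta(V,\omega)+\rho J_\tau(V,\omega)].
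\end{equation}

\emph{Achievability.} Fix an assignment. Choose $t_1,\dots,t_n\in[0,1]$ such that, for all pairs of source types, the mode sequences $(\sigma_\nu(t_i))_{i\le n}$ have joint type within $o(1)$ of the corresponding $\mu$. Independent uniform points have this property with high probability, by Hoeffding's inequality and a union bound.

Each message of type $Q_\nu$ receives the mode sequence $\bs s_\nu$ of that type, a word $\bs b_\nu$ uniform on a type class nearest to $\beta_\nu$, and a word $\bs a_\nu$ uniform on $G^n$. All these words are independent. The decoder maximizes
\[
m(\ul{\bs u})=\sum_{\nu=1,2}\hat I(\bs b_\nu;\bs y_\nu)+\log|G|-\hat H(\bs z|\ul{\bs s})-\hat H(\ul{\bs u}).
\]
Here hats denote empirical quantities, the codewords are those of the candidate $\ul{\bs u}$, and $\bs z=\bs y_0-\bs a_1-\bs a_2$. Define $m_\tau$ by restricting the sum to $\nu\in\tau$ and replacing the last term by $\hat H(\bs u_\tau|\bs u_{\tau^c})$. If $\ul{\bs u}'$ differs from the transmitted $\ul{\bs u}$ exactly in the users in $\tau$, comparing their values of $m$ is the same as comparing their values of $m_\tau$.

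Condition on $\ul{\bs u}$, its codewords and the output. The words $\bs b'_\nu$, $\nu\in\tau$, and $\bs z'$ of such a competitor are independent, and $\bs z'$ is uniform on $G^n$. By the method of types, each of $2^{n\hat I(\bs b'_\nu;\bs y_\nu)}$ and $2^{n(\log|G|-\hat H(\bs z'|\ul{\bs s}'))}$ has expectation at most polynomial in $n$. Hence
\[
\sum_{\ul{\bs u}'}\mathbb E\,2^{nm_\tau(\ul{\bs u}')}\le 2^{o(n)}\sum_{\bs u'_\tau}2^{-n\hat H(\bs u'_\tau|\bs u_{\tau^c})}\le2^{o(n)}.
\]
By Markov's inequality and $\min\{1,x\}\le x^\rho$, an error of type $\tau$ has conditional probability at most $2^{-n\rho m_\tau(\ul{\bs u})+o(n)}$ for every $\rho\in[0,1]$.

Now fix the message types $\ul Q$, and let $\omega$ denote the types actually used by their codewords. The joint message type is $\hat P$ and the empirical channel is $V$ with probability at most $2^{-n[D(\hat P\|P)+\Delta(V,\omega)]}$. In that case $m_\tau(\ul{\bs u})=J_\tau(V,\omega)-H_\tau(\hat P)$. By \eqref{eq:var}, errors of type $\tau$ with message types $\ul Q$ have probability at most $2^{-n\phi_\tau(\rho,\ul Q,\omega)+o(n)}$. Optimize $\rho$ and sum over $\tau$ and $\ul Q$. Uniform continuity absorbs the rounding of $\omega(\ul Q)$, and we obtain $E\ge\Er$.

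\emph{Converse under (i).} Let $g_1,g_2$ be given by Theorem~\ref{th:sp}. Assign to $Q_\nu$ the $b_\nu$-marginal of $g_\nu(Q_\nu)$, and the nondecreasing schedule whose law is the $s_\nu$-marginal of $g_\nu(Q_\nu)$. Given $\eta>0$, by \eqref{eq:Er} some $\ul Q$ has
\[
F(\ul Q,\omega(\ul Q))<\min\{\Er+\eta,\Ecr\}.
\]
Take $\hat P$ from Lemma~\ref{le:dual}, and then $\pi$ from Theorem~\ref{th:sp}. The triples $\omega_\pi$ and $\omega(\ul Q)$ have the same $\beta_1,\beta_2$, and their mode distributions have the same marginals. Among all couplings of two given distributions, the one obtained from nondecreasing functions of a common uniform variable maximizes the mean of every supermodular function \cite{lorentz}. Thus $E_{0,\tau}(\rho,\omega_\pi)\le E_{0,\tau}(\rho,\omega(\ul Q))$ for all $\tau$ and $\rho\ge0$. Lemma~\ref{le:dual} and \eqref{eq:sp} give $\bar E\le\Er+2\eta$.

\emph{Converse under (ii).} Take optimal codes along lengths that attain $\bar E$. The \emph{label} of a message pair consists of its joint type and the joint type of its codewords. Choose $k$ so that there are at most $(n+1)^k$ labels. Call a pair with types $(Q_1,Q_2)$ \emph{popular} if a fraction at least $(n+1)^{-3k}$ of all pairs with these types share its label.

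Draw one representative uniformly and independently from each type class of each user. A given pair of representatives is unpopular with probability at most $(n+1)^{-2k}$, and there are at most $(n+1)^k$ such pairs. We may therefore fix representatives all of whose pairs are popular.

These define an assignment. Given $Q_\nu$, take the representative of a nearest type, and use the type of its word $\bs b_\nu$ and its mode sequence, viewed as a step function on $[0,1]$. By \eqref{eq:Er} and uniform continuity, some pair of types $\ul Q_n$ has $F(\ul Q_n,\omega_{\pi_n})\le\Er+o(1)$, where $(\hat P_n,\pi_n)$ is the label of its representatives.

Pass to a subsequence on which $\ul Q_n\to\ul Q$ and $\pi_n\to\pi$. Then $F(\ul Q,\omega_\pi)\le\Er<\Ecr$. By popularity, at least $2^{n[H(Q_1)+H(Q_2)]-o(n)}$ pairs carry the label $(\hat P_n,\pi_n)$, so $\hat P_n\to Q_1\times Q_2$. Lemma~\ref{le:local}, followed by Lemma~\ref{le:dual} with $\omega=\omega_\pi$, gives $\bar E\le\Er$.

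\section{Proof of Proposition~\ref{pr:cr}}\label{ap:cr}
The constraint in \eqref{eq:Ecr} is closed in $(P,\tau,\ul Q,\omega)$, and $(\tau,\ul Q,\omega)$ ranges over a compact set. Hence $\Ecr$ is lower semicontinuous in $P$, and the infimum is attained when it is finite. At a feasible point,
\[
\phi_\tau(1)\ge\phi_\tau(0)=\min_{\hat P\in\Pi(Q_1,Q_2)}D(\hat P\|P)\ge0.
\]

Suppose that $\Ecr=0$. At a minimizer we then have $\ul Q=(P_1,P_2)$ and, by concavity, $\phi_\tau=0$ on $[0,1]$. So $E_{0,\tau}=E_{s,\tau}$ is both concave and convex there, and is linear. As $\rho\to0$, the optimizers in $E_{s,\tau}$ tend to $P$, and those in \eqref{eq:var} satisfy $\Delta(V,\omega)\to0$. The slope is therefore
\[
H_\tau(P)=J_\tau(W,\omega),
\]
which is positive because $P$ is positive. Taking $\rho=1$, we find that $P$ maximizes $H_\tau-D(\cdot\|P)$ over $\Pi(P_1,P_2)$ and that $W$ minimizes $\Delta+J_\tau$.

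Replacing $P$ by $(1-t)P+tP_1\times P_2$ raises $H_\tau$ by at least $tI(U_1;U_2)$ and the divergence by $O(t^2)$. This is a contradiction if $P$ is not a product. If $W$ is positive, mix each of $W_1,W_2,N$ with the uniform distribution, with weight $t$. This lowers $J_\tau$ by at least $tJ_\tau(W,\omega)$ and raises $\Delta$ by $O(t^2)$, again a contradiction. Thus $\Ecr>0$.

Finally, replacing $P$ by $P'$ changes $\Er$ by at most $\max|\log(P/P')|$. Together with the lower semicontinuity of $\Ecr$, this proves the last claim.

\section{Proof of Theorem~\ref{th:third}}\label{ap:third}
\subsection*{Part (a)}
Let $0<\theta<\ECs/3$, and let $R_\nu$ be the largest $R\le\log|\mathcal U_\nu|$ with $e_\nu(R)\le\theta$. Then $E_{\rm c}(R_1,R_2)\ge\ECs-2\theta>\theta$. The best source code of rate $R_\nu$ either has exponent $\theta$ or makes no error. Concatenate it with an optimal MAC code through an independent uniformly random permutation of each user's indices. The mean error probability of the channel code is then its average error probability, so some choice of permutations achieves the exponent $\theta$.

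\subsection*{Part (b)}
Let $d(x)$ be the binary divergence between $x$ and $\frac14$, and put $\theta=d(\frac12)<\frac12$. Choose integers $J\ge3$, $K$ and $m$ such that $\eta=(J+3)/K\le\frac1{42}$ and $m>3/\eta$.

Let $Q^x$ be the law of a symbol consisting of $Km$ uniform bits and, with probability $x$, a further \emph{packet} of $m$ uniform bits. Both sources have law $Q^{1/4}$. Then $D(Q^x\|Q^{1/4})=d(x)$ and $H(Q^x)\ge(K+x)m$. Every law with packet probability $x$ has divergence at least $d(x)$ and entropy at most $(K+x)m+1$.

A channel input consists of a mode $s\in\{1,2,3\}$, a header of $Km+1$ bits and a payload of $Jm$ bits. If the two modes differ, the output is a fixed erasure symbol. If both equal $s$, the output contains $s$ and both headers. For $s\in\{1,2\}$ it also contains the first $m$ payload bits of user $s$. For $s=3$ it also contains both payloads, except that they are erased together with probability $2^{-\theta}$.

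\emph{Lower bound on $\ECs$ and $\Eti$.} Given $R_1,R_2$, put $x_\nu=\max\{0,R_\nu-Km-1\}/m\le1$. If $x_1+x_2<1$, time-sharing between modes 1 and 2 gives zero error, so $E_{\rm c}=\infty$.

If $x_1+x_2\ge1$, convexity gives
\[
e_1(R_1)+e_2(R_2)\ge\sum_\nu d(\max\{x_\nu,\tfrac14\})\ge2\theta.
\]
Use mode 3 throughout. At most $nm$ bits of each message do not fit into the headers, and we map them to uniformly random payloads. If at least $2n/J$ payloads of each user arrive, the error probability is at most $2\cdot2^{nm}2^{-2nm}$. The event that fewer arrive has an exponent $\theta_J\le\theta$, and $\theta_J\to\theta$ as $J\to\infty$. Hence $\ECs\ge2\theta+\theta_J$.

Type-informed encoders can do the same. They put the $Km$ bits and the packet indicator in the header. They use modes 1 and 2 if they hold at most $n$ packets in total, and mode 3 otherwise. The latter case has probability at most $2^{-2n\theta}$, so $\Eti\ge2\theta+\theta_J$.

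\emph{Upper bound on $\bar E$.} Let $V$ be the variant of $W$ that always erases the payloads in mode 3. Conditioning on the mode of user $\nu$ gives, for every $\pi$,
\begin{align}
I_{\{\nu\}}(\pi,W)&\le3+Jm+Km\,\pi[s_1=s_2],\label{eq:b1}\\
I_{\{\nu\}}(\pi,V)&\le3+Km+m\,\pi[s_1=s_2=\nu].\label{eq:b2}
\end{align}
Also, $D(V\|W|\pi)=\theta\,\pi[s_1=s_2=3]$.

Suppose that $\bar E>\theta+7\eta$. Take $g_1,g_2$ from Theorem~\ref{th:sp}, and let $\mu_\nu(x)$ be the mode distribution of $g_\nu(Q^x)$. If $d(x_1)+d(x_2)\le\theta+7\eta$, the coupling $\pi$ for $\hat P=Q^{x_1}\times Q^{x_2}$ must satisfy $I_{\{1\}}(\pi,W)\ge Km$, since otherwise $\Esp(\hat P,\pi)=0$. By \eqref{eq:b1}, $\pi[s_1\ne s_2]\le\eta$. Thus $\mu_1(x_1)$ and $\mu_2(x_2)$ are within $\eta$ in total variation. Taking one of $x_1,x_2$ equal to $\frac14$, we see that every $\mu_\nu(x)$ with $d(x)\le\theta+7\eta$ is within $2\eta$ of
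\[
\mu_1(\tfrac14)=(f_1,f_2,f_3).
\]

Choose $\nu\in\{1,2\}$ with $f_\nu\le(1-f_3)/2$, and put
\[
x=\frac{1-f_3}2+\frac{f_3}4+3\eta .
\]
Since $d$ is convex and $d'\le2$ on $[\frac14,\frac47]$, we have $d(x)\le(1-f_3)\theta+6\eta$. Let $\hat P$ be the product distribution with law $Q^x$ for user $\nu$ and $Q^{1/4}$ for the other user, and let $\pi$ be its coupling. Then $\pi[s_1=s_2=\nu]\le f_\nu+2\eta\le x-\eta$. By \eqref{eq:b2} and $m>3/\eta$,
\[
I_{\{\nu\}}(\pi,V)<(K+x)m\le H_{\{\nu\}}(\hat P).
\]
Now \eqref{eq:sp} gives
\[
\bar E\le(1-f_3)\theta+6\eta+(f_3+2\eta)\theta\le\theta+7\eta,
\]
a contradiction. So $\bar E\le\theta+7\eta$, while $\bar E>0$ by part (a). It remains to take $J$, then $K$, then $m$ large.

\subsection*{Part (c)}
Let $m\ge8$ be a multiple of 4, and take $C=5m/4$. A source symbol is either empty or an $m$-bit packet. Under $P^a$ only user 1 holds a packet, under $P^c$ only user 2 does, and under $P^b$ both hold the same packet. In each case the packet is uniform. Let $P$ be the mixture of $P^0=(P^a+P^b+P^c)/3$, with weight $1-2^{-m}$, and the uniform distribution. Each of $P^a,P^b,P^c$ has divergence at most 2 from $P$.

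Suppose that $\bar E>2$. Let $Q$ be uniform on packets, and let $\alpha_\nu$ be the activity probability of $g_\nu(Q)$. The distribution $Q$ is the first marginal of $P^a$, the second marginal of $P^c$, and both marginals of $P^b$. Theorem~\ref{th:sp} and \eqref{eq:coll}, applied to $P^a$ and $P^c$, give $m\le1+\alpha_\nu C$ for both users. Applied to $P^b$, they give
\[
m\le(2-\alpha_1-\alpha_2)C\le m/2+2,
\]
which is false. Hence $\bar E\le2$.

Now let user 2 know the number $k$ of packets held by user 1. User 1 sends its $n$ packet indicators and then its packets in the first slots. The remaining slots carry at least $(n-1)C-n-km$ bits, which user 2 fills with a uniformly random hash of $\bs u_2$. Except with probability at most $2^{n-nm/8}$, at most $n/8$ positions lie outside the support of $P^0$. Given $\bs u_1$, at most $2^{(n-k)m+nm/8+3n}$ sequences $\bs u_2$ have this property. A wrong one has the same hash with probability at most $2^{-n(m/8-4)+C}$. Thus $\Eti\ge m/8-4$.

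\section{Proof of Theorem~\ref{th:classes}}\label{ap:classes}
Write $e=e_1$, $R_0=C/2$ and $E^*=2e(R_0)$. Apply Theorem~\ref{th:sp} to $\hat P=Q\times Q$ with $H(Q)>R_0$. Since $I_{\{1,2\}}(\pi,W)\le C$, this gives $\bar E\le E^*$.

The function $e$ is convex. On $(H(P_1),\log|\mathcal U_1|)$ it is the Legendre transform of Gallager's source function, which is analytic and has a positive second derivative because $P_1$ is not uniform. So $e$ is smooth near $R_0$, with $\lambda=e'(R_0)>0$ and $e''(R_0)>0$. Consequently there is $\kappa>0$ such that
\begin{equation}\label{eq:quad}
e(R_0+x)\ge e(R_0)+\lambda x+\kappa x^2\qquad\text{for }|x|\le R_0 .
\end{equation}

\emph{Achievability.} Take thresholds $0\le r_1<\dots<r_L\le C$ with $r_i+r_{L+1-i}=C$. Each user describes its message with a prefix-free $M$-ary code of length at most $n\hat H(\bs u_\nu)/C+O(\log n)$. The class of the message is the least $i$ for which the description fits into $\lfloor nr_i/C\rfloor$ symbols, or $L$ if there is none.

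User 1 sends its padded description in that many initial slots. User 2 does the same backwards from the end of the block. Both are idle elsewhere. A dither known to the receiver is added to the active symbols. By the argument preceding Theorem~\ref{th:classes}, some fixed dither makes this a code with $L$ classes.

Decoding succeeds if both descriptions fit and the classes $i,j$ satisfy $i+j\le L+1$. If $i+j\ge L+2$, the two empirical entropies are at least $r_{i-1}-o(1)$ and $C-r_i-o(1)$. Since $e$ is left-continuous, the code achieves the exponent
\begin{equation}\label{eq:stair}
\min\Big\{e(r_L),\ \min_{2\le i\le L}\big[e(r_{i-1})+e(C-r_i)\big]\Big\}.
\end{equation}

For $L\ge4$, put $a=\frac{\lambda}{2\kappa}\tan\frac{\pi}{L-1}$. Let $r_i=R_0+x_i$ with $x_i=a\tan\psi_i$, where the angles $\psi_i$ are equally spaced from $-\arctan(R_0/a)$ to $\arctan(R_0/a)$. Their spacing $\delta$ is less than $\pi/(L-1)$. The subtraction formula for the tangent gives
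\[
\lambda(x_i-x_{i-1})=\frac{\lambda\tan\delta}{a}(a^2+x_ix_{i-1})\le2\kappa a^2+\kappa(x_i^2+x_{i-1}^2).
\]
By \eqref{eq:quad}, $e(r_{i-1})+e(C-r_i)\ge E^*-2\kappa a^2$. Also $e(r_L)=e(C)\ge E^*$, by convexity and $e(0)=0$. Hence $E_L\ge E^*-c_2/L^2$. Letting $L\to\infty$ shows that $E=\bar E=E^*$.

\emph{Converse.} Suppose that a sequence with $L$ classes has exponent greater than $E^*-\eta$. Pass to a subsequence on which the activity probabilities of the $L$ distributions of user 1 converge, to $p_1,\dots,p_L$.

Let $B$ bound $e''/2$ near $R_0$, and put $\gamma=(5B+1)/\lambda$. We assume that $\eta$ is below a small constant depending only on $P_1$ and $M$. For $|x|\le\sqrt\eta$, set
\[
R_1=R_0+x,\qquad R_2=R_0-x-\gamma\eta .
\]
Taylor's theorem gives $e(R_1)+e(R_2)\le E^*-\lambda\gamma\eta+5B\eta=E^*-\eta$.

Choose source types whose entropies tend to $R_\nu$ and whose divergences tend to $e(R_\nu)$. Along a further subsequence, there is an index $j$ such that a fraction at least $1/(2L)$ of the type class of user 1 has activity fraction $p_j+o(1)$. Condition on this subset for user 1 and on the whole type class for user 2. This event has exponent at most $E^*-\eta$, so the conditional error probability tends to zero. The conditioned messages are independent and uniform, with rates tending to $R_1$ and $R_2$.

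Let $\alpha_{\nu,t}$ be the conditional probability that user $\nu$ is active in slot $t$, and let $\bar\alpha_\nu$ be its time average. Put
\[
w=\frac1n\sum_t\big[\alpha_{1,t}\alpha_{2,t}+(1-\alpha_{1,t})(1-\alpha_{2,t})\big],\qquad w_0=\gamma\eta/C .
\]
Fano's inequality and \eqref{eq:coll}, applied slot by slot, give $R_1+R_2\le C(1-w)+o(1)$. Thus $w\le w_0+o(1)$. Each summand of $w$ is at least $\min\{\alpha_{\nu,t},1-\alpha_{\nu,t}\}$, so concavity of $h$ gives $\frac1n\sum_th(\alpha_{\nu,t})\le h(w_0)+o(1)$. Fano's inequality and \eqref{eq:coll} now yield
\[
R_\nu\le C\bar\alpha_\nu+h(w_0)+o(1),\qquad\nu=1,2 .
\]
Moreover $\bar\alpha_1+\bar\alpha_2\le1+w$ and $\bar\alpha_1\to p_j$. It follows that
\[
|Cp_j-R_1|\le2\gamma\eta+h(w_0)=O\big(\eta\log(1/\eta)\big).
\]

So $L$ intervals of this radius cover $[R_0-\sqrt\eta,R_0+\sqrt\eta]$. This requires $L\sqrt\eta\log(1/\eta)\ge c$ for a constant $c>0$. For sufficiently small $c_1$, the choice $\eta=c_1/(L\log L)^2$ violates this inequality for every $L\ge4$. Hence $E_L\le E^*-c_1/(L\log L)^2$.

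\section{}\label{ap:lemmas}
This appendix contains the two lemmas used in the converse proofs. The first is Haroutunian's argument \cite{har}, applied to a subset of a joint type class.

\begin{lemma}\label{le:local}
Consider codes with error probabilities $\epsilon_n'$ along an infinite set of lengths. Let $\mathcal S_n$ be a set of message pairs with a common joint type $\hat P_n\to\hat P$ and a common joint codeword type $\pi_n\to\pi$. If $|\mathcal S_n|\ge2^{nH(\hat P)-o(n)}$, then
\[
\limsup-\tfrac1n\log\epsilon'_n\le D(\hat P\|P)+\Esp(\hat P,\pi).
\]
\end{lemma}
\begin{IEEEproof}
Let $I_\tau(\pi,V)<H_\tau(\hat P)$ and $D(V\|W|\pi)<\infty$, and set $V=W$ outside the support of $\pi$. Draw the messages uniformly from $\mathcal S_n$ and send their codewords over $V$. Since $\bs U_{\tau^c}$ lies in a single type class,
\[
H(\bs U_\tau|\bs U_{\tau^c})\ge nH_\tau(\hat P)-o(n).
\]
By memorylessness and concavity of $I_\tau$ in the input distribution,
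\[
I(\bs U_\tau;\bs Y|\bs U_{\tau^c})\le\sum_tI(X_{\tau,t};Y_t|X_{\tau^c,t})\le nI_\tau(\pi_n,V).
\]
By Fano's inequality, the error probability over $V$ is at least some $c>0$ for large $n$.

For any $\eta>0$, Chebyshev's inequality shows that $\log(V^n/W^n)\le n[D(V\|W|\pi)+\eta]$ with probability tending to one. So the error probability over $W$, given $\mathcal S_n$, is at least $\frac c2\,2^{-n[D(V\|W|\pi)+\eta]}$ for large $n$. Finally, $P^n(\mathcal S_n)\ge2^{-nD(\hat P\|P)-o(n)}$.
\end{IEEEproof}

For an input distribution $\pi$ of the channel \eqref{eq:family}, let $\omega_\pi$ consist of its marginals on $b_1$, on $b_2$ and on $\ul s$.

\begin{lemma}\label{le:dual}
Let $F(\ul Q,\omega)<\Ecr$ and $\eta>0$. There is $\hat P\in\Pi(Q_1,Q_2)$ such that
\[
D(\hat P\|P)+\Esp(\hat P,\pi)\le F(\ul Q,\omega)+\eta
\]
for every $\pi$ that satisfies $E_{0,\tau}(\rho,\omega_\pi)\le E_{0,\tau}(\rho,\omega)$ for all $\tau$ and $\rho\ge0$. If $P$ is a product, one may take $\hat P=Q_1\times Q_2$.
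\end{lemma}
\begin{IEEEproof}
Let $\tau$ attain $F=F(\ul Q,\omega)$. Since $F<\Ecr$, we have $\phi_\tau(1)<F$. By concavity, $\phi_\tau$ decreases at least linearly on $[1,\infty)$. After reducing $\eta$ if necessary,
\[
\sup_{\rho\ge0}\,[\phi_\tau(\rho)+\eta\rho]\le F+\eta.
\]
We use Sion's theorem \cite{sion}: for a continuous convex--concave function, a minimum over a compact convex set commutes with a supremum over a convex set. As $D(\hat P\|P)-\rho H_\tau(\hat P)$ is convex in $\hat P$, some $\hat P\in\Pi(Q_1,Q_2)$ satisfies
\[
D(\hat P\|P)+\sup_{\rho\ge0}\big[E_{0,\tau}(\rho,\omega)-\rho(H_\tau(\hat P)-\eta)\big]\le F+\eta .
\]
If $P$ is a product, replacing $\hat P$ by $Q_1\times Q_2$ does not increase the divergence or decrease $H_\tau$, so the inequality is preserved.

Now replace $\omega$ by $\omega_\pi$, insert \eqref{eq:var}, and apply Sion's theorem over the test channels whose components are absolutely continuous with respect to $W_1,W_2,N$. We obtain $V$ with
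\[
J_\tau(V,\omega_\pi)\le H_\tau(\hat P)-\eta,\qquad D(\hat P\|P)+\Delta(V,\omega_\pi)\le F+\eta .
\]
Here $\Delta(V,\omega_\pi)=D(V\|W|\pi)$. Under $\pi$ and $V$,
\[
H(Y_1Y_2Y_0|X_{\tau^c})\le\sum_{\nu\in\tau}H(Y_\nu)+\sum_{\nu\in\tau^c}H(Y_\nu|B_\nu)+\log|G|.
\]
Subtracting $H(Y_1Y_2Y_0|X_1X_2)=\sum_\nu H(Y_\nu|B_\nu)+H(N'|\mu)$, with $\mu$ the mode marginal of $\pi$, gives $I_\tau(\pi,V)\le J_\tau(V,\omega_\pi)<H_\tau(\hat P)$. Thus $V$ is feasible in $\Esp(\hat P,\pi)$.
\end{IEEEproof}

\end{document}
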